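# SPARE: An Exactly Optimal Hybrid Method for Distributed Regression with Switching Newton-Type Agents

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a heterogeneous network only some agents can afford Newton-type updates, and which ones can may change over time. We determine exactly what these agents are worth for least squares with Gaussian features of unknown covariance, when the dimension $d$ and the local sample sizes $m_i$ grow proportionally. Suppose the network holds $N$ samples and the agents in a set $S$ take a Newton-type update. The best factor by which this reduces the squared error is
$$\rho(S)=\frac{d\,(N-M)}{M\,(N-d)},\qquad M=d+\sum_{j\in S}(m_j-d),$$
and these factors multiply along every switching schedule. We propose SPARE, a *surplus-averaged regression* method that attains the product without knowing the schedule in advance. With restarts it has essentially this rate for all iterations and all adversarial schedules at once, and it extends to ridge regression with an effective dimension in place of $d$. Conversely, no randomized algorithm using the same Newton rounds does better on every covariance, even with free communication and $o(\sqrt d)$ additional gradient evaluations.

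## I. Introduction

Many learning problems are solved by agents that keep their own data and communicate over a connected network with node set $\mathcal N=\{1,\dots,n\}$. We study the basic instance, regularized least squares,
$$\min_{x\in\mathbb R^d}\ \sum_{i=1}^n f_i(x)+\frac\lambda2\|x\|^2,\qquad f_i(x)=\frac12\|A_ix\|^2-b_i^\top x. \tag{1}$$
Agent $i$ holds the features $A_i\in\mathbb R^{m_i\times d}$, and $b_i=A_i^\top y_i$ when the responses are $y_i$. A gradient costs one product with $H_i=A_i^\top A_i$. A Newton-type update costs a linear solve, which an agent may be unable to afford.

Niu and Wei [1] introduced DISH for this situation. It lets each agent choose between the two kinds of update at every iteration. Their linear rate is set by the least favorable agent, so it does not improve as more agents use second-order information. Their experiments, on Gaussian features with a badly scaled covariance, do show such an improvement. This leaves a natural question: *how much can a given, changing set of Newton-type agents speed up the whole system?*

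We answer it for this data model in high dimension. Call $m_j-d$ the *surplus* of agent $j$. Surpluses add: the agents in $S$ are together exactly as useful as one Newton-type agent holding $d+\sum_{j\in S}(m_j-d)$ samples. Neither switching nor the reuse of the same Hessians costs anything.

**Related Works.** Hybrid methods with convergence guarantees appear in [1]–[3]. DANE [4], DiSCO [5] and GIANT [6] exploit similarity of the local Hessians, with one fixed Newton-type agent or with all of them. Arjevani and Shamir [7] prove lower bounds for worst-case similar functions under a span assumption, and note that these do not apply to randomly partitioned data.

The closest work is by Lacotte and Pilanci [8]. For one fixed Haar or Hadamard sketch they obtain the rate $\rho(S)$ with $|S|=1$, and they prove it optimal among methods that precondition gradients by that sketch. The sum of surpluses appears in one-shot averaging [9]. It also appears in averaged Newton sketches [10], [11], where the Gaussian sketches are redrawn at every iteration. An agent cannot redraw its data, and the resulting dependence is the main difficulty here. We rescale the local regularizer as in [12]; see also [13].

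Our proofs use three known ideas. The memory term of SPARE is an Onsager correction in the sense of approximate message passing [14]. Our operator norm bound adapts the Haagerup–Bożejko inequality [15]. Our lower bound builds on the conditioning of a Wishart matrix on matrix-vector products in [16], which we extend to linear solves and to an unknown common covariance.

**Contributions.**

- We propose SPARE and compute its exact limiting error under every switching schedule (Theorem 1).
- We prove a rate that holds uniformly over time, responses and adversarial schedules, and that covers ridge regression with $m_i<d$ (Theorem 2).
- We prove a matching lower bound with no span assumption (Theorem 3). It applies on every network and covers DISH.
- We deduce that the speedup is first linear and then logarithmic in the number of Newton-type agents (Corollary 1).

**Notations.** We write $N=\sum_i m_i$, $b=\sum_i b_i$, and $x^*$ for the solution of (1). We put $\|x\|_\Sigma^2=x^\top\Sigma x$. The Wishart law in dimension $D$ with $\nu$ degrees of freedom and scale $\Psi$ is $\mathcal W_D(\nu,\Psi)$. All limits are for $d\to\infty$ with $n\ge2$ fixed, and "w.h.p." means with probability tending to one.

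## II. Preliminaries

**Data Model.** We measure error in $\|\cdot\|_\Sigma$, which compares predictions on a new sample.

**Assumption 1.** We have $A_i=Z_i\Sigma^{1/2}$, where $\Sigma\succ0$ is deterministic and the entries of all $Z_i$ are independent standard Gaussians. Each $m_i/d$ has a finite positive limit.

**Effective Dimension and Surplus.** For $\lambda>0$, let $d_\lambda\in(0,N)$ be the unique solution of
$$d_\lambda=\operatorname{tr}C,\qquad C=\Sigma(\Sigma+\eta I)^{-1},\qquad \eta=\frac{\lambda}{N-d_\lambda}.$$
For $\lambda=0$, put $d_\lambda=d$, $C=I$ and $\eta=0$. Let $S_k\neq\emptyset$ be the set of Newton-type agents at iteration $k$. We define
$$M(S)=d_\lambda+\sum_{j\in S}(m_j-d_\lambda),\qquad \rho(S)=\frac{d_\lambda\,(N-M(S))}{M(S)\,(N-d_\lambda)},\qquad \Pi_k=\prod_{t<k}\rho(S_t). \tag{2}$$
The upper bounds use the following assumption.

**Assumption 2.**

(a) The empirical spectral law of $C$ converges weakly to a law $\pi\ne\delta_0$, and the largest distance from an eigenvalue of $C$ to $\operatorname{supp}\pi$ tends to zero.

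(b) Every $S_k$ is contained in the nonempty set $\mathcal N_+=\{j:\lim m_j/d_\lambda>1\}$.

When $\lambda=0$, part (a) places no restriction on $\Sigma$. Under (b), every $\rho(S_k)$ has a limit in $(0,1)$.

**Hybrid Methods.** The lower bound concerns the following class. Fix sets $S_0,\dots,S_{T-1}$, a budget $Q$ and a number $\bar\mu\ge\lambda$. A *hybrid method* is any measurable, possibly randomized procedure that knows everything except $\Sigma$ and the $A_i$. It obtains information in two ways.

- At any time it may request a product $H_ix$, for any $i$ and $x$.
- It runs $T$ *Newton rounds*. In round $k$ it chooses a shift $\mu_j\in[0,\bar\mu]$ for each $j\in S_k$ and a list of pairs $(j,u)$ with $j\in S_k$. It then receives all the vectors $(H_j+\mu_jI)^{-1}u$.

It receives at most $Q$ vectors in total and outputs $\hat x$. Communication and all other computation are free. DISH with any stepsizes and any penalty fixed in advance is such a method, with one Newton round per iteration.

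## III. Algorithm

### A. SPARE

Each agent keeps a local copy $x_i$ and the common estimate $x$.

> **Algorithm 1: SPARE**
>
> **Input:** $x^0$, the sample sizes, $\lambda$ and $d_\lambda$. Set $x_i^0=x^0$ for all $i$.
>
> For $k=0,1,\dots$, with $M=M(S_k)$ and $\rho=\rho(S_k)$:
>
> 1. Aggregate $g=\frac1{N-d_\lambda}\sum_i\nabla f_i(x_i^k)$.
> 2. Each $i\notin S_k$ sets $z_i=x_i^k$. Each $j\in S_k$ sets
> $$z_j=x_j^k-\Big(\frac{H_j}{m_j-d_\lambda}+\eta I\Big)^{-1}(g+\eta x_j^k).$$
> 3. Aggregate $\bar z=\frac1{M-d_\lambda}\sum_{j\in S_k}(m_j-d_\lambda)z_j$.
> 4. Each agent sets $x_i^{k+1}=\frac{d_\lambda}Mz_i+\big(1-\frac{d_\lambda}M\big)\bar z$ and $x^{k+1}=\rho x^k+(1-\rho)\bar z$.

The two sums can be computed along a spanning tree of any connected network, with one vector per edge in each direction for each sum. No agent needs to know future sets $S_k$. For $\lambda=0$ there is nothing to tune. A *restart* resets every $x_i$ to $x$.

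Agents that never take a Newton-type update have identical copies and can be merged in the analysis. The upper bounds therefore allow any number of them, each with arbitrarily few samples.

### B. Relation of SPARE to Existing Methods

If Step 4 set every $x_i$ to $\bar z$, we would obtain a rescaled GIANT iteration. SPARE instead stops short of consensus. An agent gives weight $d_\lambda$ to its own point and weight $m_j-d_\lambda$ to each Newton-type agent $j$. Proposition 1 shows that these weights cancel the dependence of the iterate on the agent's own Hessian, however often that Hessian has been used before.

## IV. Theoretical Convergence

**Convergence of SPARE.** The first theorem gives the exact error.

**Theorem 1 (Exact Error).** *Let Assumptions 1 and 2 hold with $\lambda=0$. Let $b\ne0$ be deterministic and $x^0=0$. For every fixed $k$ and $S_0,\dots,S_{k-1}$,*
$$\frac{\|x^k-x^*\|_\Sigma^2}{\|x^*\|_\Sigma^2}-\Pi_k\to0\quad\text{in probability.}$$

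The second allows the responses and the schedule to depend on the data, and the number of iterations to be unbounded.

**Theorem 2 (Uniform Linear Convergence).** *Let Assumptions 1 and 2 hold with $\lambda\ge0$. There is a constant $L_0$, depending only on $\pi$ and the limits of $m_i/d$, with the following property. Fix $\tau\ge1$ and restart SPARE every $\tau$ iterations. Then w.h.p., simultaneously for all $b_i$, all $x^0$, all schedules and all $k$,*
$$\|x^k-x^*\|_\Sigma^2\le(L_0\tau^3)^{\lceil k/\tau\rceil}\,\Pi_k\,\|x^0-x^*\|_\Sigma^2 .$$

The loss per iteration, $(L_0\tau^3)^{1/\tau}$, tends to one as $\tau$ grows. We outline both proofs here and complete them in the appendices.

*Step 1: Passing to a Limit Model.* Put
$$W_i=\frac{Z_i^\top Z_i}{d_\lambda},\quad \alpha_i=\frac{m_i}{d_\lambda},\quad \sigma_j=\alpha_j-1,\quad \beta=\frac{d_\lambda}N,\quad \sigma=\sum_{j\in S}\sigma_j,\quad \gamma=\frac1{1+\sigma}.$$
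Then $\rho=(\gamma-\beta)/(1-\beta)$. Let $e,e_i,\zeta_i$ be the images of $x-x^*$, $x_i-x^*$, $z_i-x^*$ under $\Sigma^{1/2}$. Subtracting the optimality condition of (1) from Step 2, and using $\eta C\Sigma^{-1}=I-C$, gives
$$C\big[\sigma_j^{-1}W_j(\zeta_j-e_j)+h\big]+(I-C)\zeta_j=0\quad(j\in S),\qquad h=\frac\beta{1-\beta}\sum_iW_ie_i. \tag{3}$$
We have $\zeta_i=e_i$ for $i\notin S$. With $\bar\zeta=\sigma^{-1}\sum_{j\in S}\sigma_j\zeta_j$, the next iterates are
$$e_i^+=\gamma\zeta_i+(1-\gamma)\bar\zeta,\qquad e^+=\rho e+(1-\rho)\bar\zeta. \tag{4}$$

In the limit model all scalars denote their limits. Let $\theta=\int t\,d\pi$ and
$$\mathcal F=\bigoplus_{r\ge0}L^2(\pi)\otimes\big(\mathbb R^n\otimes L^2(\pi)\big)^{\otimes r}.$$
Let $\Omega$ be the constant function $1$ in the summand $r=0$, and let $c$ multiply the first tensor factor by $t$. Define $\ell_i\xi=\theta^{-1/2}\,1\otimes\epsilon_i\otimes\xi$, where $\epsilon_i$ is the $i$th unit vector. Then
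$$\ell_i^*\phi(c)\Omega=0,\qquad \ell_i^*\phi(c)\ell_j=\delta_{ij}\,\theta^{-1}\!\int\phi\,d\pi \tag{5}$$
for continuous $\phi$. Put
$$w_i=\ell_i/\sqrt{\alpha_i},\qquad \bar w=\beta\sum_i\alpha_iw_i,\qquad \mathsf W_i=\alpha_i(1-w_i)(1-w_i)^*.$$
From (5),
$$w_i^*cw_j=\delta_{ij}/\alpha_j,\qquad w_i^*c\bar w=\bar w^*c\bar w=\beta. \tag{6}$$

An expression $X$ in $C^{1/2},W_1,\dots,W_n$ is *admissible* if it is built from sums, products, convergent scalars, and inverses of self-adjoint subexpressions that are positive and bounded below in the limit model. Its counterpart $\mathsf X$ is obtained by substituting $c$ and $\mathsf W_i$. Let $\|\cdot\|_0$ be the operator norm on the closed span of all such $\mathsf X\Omega$.

**Lemma 1.** *For admissible $X$, we have $d^{-1}\operatorname{tr}X\to\langle\Omega,\mathsf X\Omega\rangle$ and $\|X\|\to\|\mathsf X\|_0$ in probability.*

**Lemma 2.** *The inverses of $J_j=I-C+\sigma_j^{-1}CW_j$ for $j\in\mathcal N_+$, and of $J=I-C+\frac\beta{1-\beta}C\sum_iW_i$, are admissible.*

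Thus (3) has a unique solution in both models, and $e^k=X_kJe^0$ for an admissible $X_k$.

*Step 2: Solving the Limit Recursion.*

**Proposition 1.** *In the limit model, start (3)–(4) from $e_i^0=e^0=(1-c\bar w)^{-1}\Omega$. Then $\mathsf Je^0=\Omega$, and at every iteration*
$$(1-w_i^*)e_i=(1-\beta)e\quad(i\in\mathcal N), \tag{7}$$
$$\zeta_j=c\bar we-cw_j(e-\zeta_j)\quad(j\in S). \tag{8}$$

Equation (8) no longer involves the local copies. This is why the earlier part of the schedule has no effect on the contraction.

**Proposition 2.** *If $c=1$, these iterates satisfy $\|e^k\|^2=\Pi_k/(1-\beta)$.*

*Step 3: From One Vector to All Vectors.*

**Proposition 3.** *There is a constant $L_1$, independent of $k$ and of the schedule, such that $\|\mathsf X_k\|_0^2\le L_1(k+1)^3\,\Pi_k$.*

Lemma 1 transfers Propositions 2 and 3 to finite dimension, which gives Theorems 1 and 2.

**Optimality.** We now state the converse. In it $Q$, $\kappa$, $\lambda$ and $\bar\mu$ may depend on $d$.

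**Theorem 3 (Lower Bound).** *Suppose that each $m_i/d$ has a finite limit greater than one. Fix $T$, sets $S_0,\dots,S_{T-1}$ and $\varepsilon>0$. Let $b\ne0$ be deterministic, let $0\le\lambda\le\bar\mu<\infty$, and let $1\le Q=o(\sqrt{\min\{d,\kappa\}})$. For every hybrid method there is a deterministic $\Sigma$ with condition number at most $\kappa$ such that, under Assumption 1, w.h.p.*
$$\min_{t\in\mathbb R}\|t\hat x-x^*\|_\Sigma^2\ge(1-\varepsilon)\,\Pi_T\,\|x^*\|_\Sigma^2 .$$
*Here $\Pi_T$ is computed from (2) with $d$ in place of $d_\lambda$.*

SPARE receives at most $2nT$ vectors. For $\lambda=0$, Theorems 1 and 3 therefore determine the limiting minimax error after any number of Newton rounds, including its constant. The restriction involving $\kappa$ has the right order, since accelerated gradient descent makes progress with $O(\sqrt\kappa)$ products and no solves.

*Step 1: Showing that the Hessians Renew Themselves.* We draw the precision matrix $P=\Sigma^{-1}$ at random. Let $\mathcal L_D(\nu,m,\Psi)$ denote the joint law under which $P\sim\mathcal W_D(\nu,\Psi^{-1})$ and, given $P$, the $H_i\sim\mathcal W_D(m_i,P^{-1})$ are independent. We use $\mathcal L_d(\nu,m,sI)$ with
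$$\nu=d+\lceil\omega d\rceil,\qquad \omega=\big(Q\sqrt{\min\{d,\kappa\}}\big)^{-1/2}.$$
Since the $H_i$ scale with $s$, we can take $s$ so large that the event
$$\mathcal A=\{\bar\mu\max_i\|H_i^{-1}\|\le d^{-2}\}$$
holds w.h.p.

At any time, let $\mathcal R$ be the span of the points submitted for products and the answers to solves. Let the *history* $\mathcal H$ consist of these vectors, their images under every $H_i$, and the random seed. It determines everything the method has seen. Let $p=\dim\mathcal R$, and let $U$ be an orthonormal basis of $\mathcal R^\perp$ chosen from the history. Define the *reductions*
$$\tilde H=(U^\top H^{-1}U)^{-1},\qquad \tilde P=U^\top PU.$$

**Proposition 4.** *Given $\mathcal H$, the law of $(\tilde P,\tilde H_1,\dots,\tilde H_n)$ is $\mathcal L_{d-p}(\nu',m',\Psi')$ reweighted by a density proportional to*
$$\varphi=\prod\det(I+\mu_jH_j^{-1}).$$
*The product runs over the solves that have enlarged $\mathcal R$. The parameters are functions of $\mathcal H$, with $|m_i'-m_i|\le p$ and $\nu\le\nu'\le\nu+np$.*

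*Step 2: Bounding the Progress of One Step.* Let $E=\min_{z\in\mathcal R}\|x^*-z\|_\Sigma^2$, and let $E^+$ be its value after the next product or Newton round.

**Proposition 5.** *The following hold uniformly over histories with $p\le Q$.*

(a) *For a product, $\mathbb E[(1-E^+/E)\mathbf 1_{\mathcal A}\mid\mathcal H]=O(\omega+Q/d)$.*

(b) *For a Newton round with set $S$ and any fixed $\varepsilon'>0$, $\mathbb P(\mathcal A,\ E^+<(\rho(S)-\varepsilon')E\mid\mathcal H)=o(1)$.*

*Step 3: Combining the Steps.* All products together have a vanishing effect, and the Newton rounds reduce $E$ by no more than the factor $\Pi_T$. Averaging over $P$ then yields a deterministic $\Sigma$.

**Consequences.** The first corollary quantifies the trend observed in [1].

**Corollary 1.** *Let $\lambda=0$ and $m_i=m>d$, and let $K$ agents take Newton-type updates. The optimal factor $\rho$ strictly decreases in $K$. If $M\le N/2$, then*
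$$\log\Big(1+K\frac{m-d}d\Big)\le\log\frac1\rho\le2\log\Big(1+K\frac{m-d}d\Big).$$

The speedup is thus linear in $K$ until the total surplus reaches $d$, and logarithmic afterwards in this range. With the proportions of the least squares experiment in [1], namely $n=10$ and $m=10d$, the factors for $K=1,5,10$ are $1/11$, $3/253$ and $1/1001$.

The lower bound is not an artifact of a deterministic $b$.

**Corollary 2.** *Let $\lambda=\bar\mu=0$ and $b_i=A_i^\top y_i$, where $y_i-A_ix^{\mathrm{true}}$ is independent Gaussian noise of variance $\varsigma^2$. Suppose the method is not given the $b_i$ but may request gradients. Under the conditions of Theorem 3 on $m_i$, $T$ and $Q$, there are $\Sigma$, $x^{\mathrm{true}}$ and $\varsigma>0$ for which $\|\hat x-x^*\|_\Sigma^2\ge(1-\varepsilon)\Pi_T\varsigma^2$ w.h.p.*

## V. Final Remarks and Future Work

We have found the exact value of Newton-type agents in high-dimensional Gaussian least squares, for every switching schedule, together with a simple method that attains it.

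The results have several limits. They count Newton rounds, and we do not claim that SPARE minimizes communication rounds on a given graph. Theorem 3 allows one shift per agent and round, below a bound fixed in advance, so it does not cover shrinkage adapted to the observed spectrum. For ridge regression SPARE needs $d_\lambda$ as an input, and we do not prove its rate optimal when $d_\lambda$ is much smaller than $d$. Logistic losses, and solves that last several iterations, remain open.

## Appendix A. Proof of Lemmas

We use three standard facts.

**(F1)** For an $m\times D$ standard Gaussian matrix with $m\ge D$, all singular values lie in $[\sqrt m-\sqrt D-t,\sqrt m+\sqrt D+t]$ with probability at least $1-2e^{-t^2/2}$ [20].

**(F2)** If $P\sim\mathcal W_D(\nu,I)$ and $v\neq0$ is fixed, then $\|v\|^2/(v^\top P^{-1}v)\sim\chi^2_{\nu-D+1}$. Compressions of Wishart matrices are Wishart. Inversion of $D\times D$ positive definite matrices has Jacobian $(\det H)^{-D-1}$ [19].

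**(F3)** If a bounded random $D\times D$ matrix $X$ has a law invariant under orthogonal conjugation, then for fixed unit vectors $u,v$,
$$\mathbb E\big(u^\top Xv-u^\top v\,D^{-1}\operatorname{tr}X\big)^2=O(1/D).$$
This follows from the second and fourth moments of a Haar matrix.

### A. Proof of Lemma 1

The operator $\theta\mathsf W_i=(\sqrt{\theta\alpha_i}-\sqrt\theta\,\ell_i)(\sqrt{\theta\alpha_i}-\sqrt\theta\,\ell_i)^*$ has the Marchenko–Pastur law of rate $\theta\alpha_i=\lim m_i/d$ in the state $\langle\Omega,\cdot\,\Omega\rangle$ [17, Lecture 13].

The algebras generated by $c,\ell_1,\dots,\ell_n$ are free in this state. To see this, take an alternating product of centered functions of $c$ and monomials $\ell_i^a\ell_i^{*a'}$ with $a+a'>0$. If an annihilator $\ell_i^*$ stands to the left of a creator $\ell_j$, the product vanishes by (5). Otherwise its expectation vanishes, again by (5).

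Independent Wishart matrices are asymptotically free from each other and from $C$. This gives convergence of traces of polynomials. It also shows that the state is a trace on the algebra generated by $c$ and the $\mathsf W_i$.

For norms we use the following theorem [18, Section 4.2]. Suppose the normalized traces and norms of all polynomials in a family of deterministic matrices converge to those of a family in a $C^*$-algebra with faithful trace. Then the same holds almost surely after independent GOE matrices are adjoined, and these converge to free semicircular elements that are free from that family.

Apply this in dimension $d+N$ to $C^{1/2}\oplus0$ and the coordinate block projections, which satisfy the hypothesis by Assumption 2(a). The $Z_i$ are rescaled off-diagonal blocks of one GOE matrix. This proves the claim for polynomials. Inverses follow by uniform polynomial approximation of $1/t$ on a compact subinterval of $(0,\infty)$. ∎

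### B. Proof of Lemma 2

Let $G_j=1-c+\sigma_j^{-1}c^{1/2}\mathsf W_jc^{1/2}$. By (6), $\|w_j^*c^{1/2}\|=\alpha_j^{-1/2}$. For a unit vector $\xi$, the bound $\alpha_j/\sigma_j\ge1$ and the triangle inequality in $\mathcal F\oplus\mathcal F$ give
$$\langle\xi,G_j\xi\rangle^{1/2}\ge\big\|\big((1-c)^{1/2}\xi,\ c^{1/2}\xi-w_j^*c^{1/2}\xi\big)\big\|\ge1-\alpha_j^{-1/2}>0 .$$
The identity $(1+AB)^{-1}=1-A(1+BA)^{-1}B$ now yields
$$\mathsf J_j^{-1}=1-c^{1/2}G_j^{-1}c^{1/2}(\sigma_j^{-1}\mathsf W_j-1).$$
The same argument applies to $\mathsf J$. Its symmetrized version dominates $\frac{\beta\sigma_j}{1-\beta}G_j$, because $\frac{\beta\sigma_j}{1-\beta}\le1$. ∎

## Appendix B. Proof of Propositions

### A. Proof of Proposition 1

Since $c^2\preceq c$, (6) gives $\|c\bar w\|^2\le\beta<1$ and $\|cw_j\|^2\le1/\alpha_j<1$ for $j\in\mathcal N_+$. Hence $e^0$ exists and (8) has a unique solution. Whenever (7) holds, $\mathsf W_ie_i=\alpha_i(1-\beta)(1-w_i)e$, so
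$$h=(1-\bar w)e. \tag{9}$$

From $e^0=\Omega+c\bar we^0$ we get $w_i^*e^0=\beta e^0$, which is (7) at $k=0$. By (9), $\mathsf Je^0=(1-c)e^0+ch=(1-c\bar w)e^0=\Omega$.

Now assume (7). For $j\in S$, let $\zeta_j$ solve (8) and put $y_j=e-\zeta_j$. By (6),
$$w_i^*\zeta_j=\beta e-\delta_{ij}\,y_j/\alpha_j. \tag{10}$$
Therefore, for every $i\in\mathcal N$,
$$(1-w_i^*)\zeta_i=(1-\beta)e-\mathbf 1_{i\in S}\,\frac{\sigma_i}{\alpha_i}y_i, \tag{11}$$
where the case $i\notin S$ is (7). Subtracting (7) gives $\sigma_j^{-1}\mathsf W_j(\zeta_j-e_j)=-(1-w_j)y_j$. With (9), the left side of (3) becomes
$$c\big[\zeta_j+w_jy_j-\bar we\big]+(1-c)\zeta_j=\zeta_j+cw_jy_j-c\bar we=0 .$$
So this $\zeta_j$ is the solution of (3), which proves (8).

Finally, $e_i^+=\gamma(\zeta_i+\sigma\bar\zeta)$, and (10) gives
$$(1-w_i^*)\sigma\bar\zeta=\sigma\bar\zeta-\sigma\beta e+\mathbf 1_{i\in S}\,\frac{\sigma_i}{\alpha_i}y_i .$$
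The last term cancels the last term of (11). Hence
$$(1-w_i^*)e_i^+=(\gamma-\beta)e+(1-\gamma)\bar\zeta=(1-\beta)e^+,$$
which is (7) at the next iteration. ∎

### B. Proof of Proposition 2

Write $\Delta(\zeta)=\|e\|^2-2\langle e,\zeta\rangle$, an affine function of $\zeta$. Take weights $t_j$ on $S$ that sum to one. By (8), $\zeta=\sum_jt_j\zeta_j$ equals $\bar we-\sum_jt_jw_jy_j$. So (6) with $c=1$ gives
$$\|\zeta\|^2=-\beta\Delta(\zeta)+\sum_jt_j^2\|y_j\|^2/\alpha_j. \tag{12}$$
Apply (12) with all the weight on $j$, and use $\|\zeta_j\|^2=\|y_j\|^2-\Delta(\zeta_j)$. This yields $\|y_j\|^2/\alpha_j=(1-\beta)\Delta(\zeta_j)/\sigma_j$. Now apply (12) with $t_j=\sigma_j/\sigma$:
$$\|\bar\zeta\|^2=\Big(\frac{1-\beta}\sigma-\beta\Big)\Delta(\bar\zeta)=\frac\rho{1-\rho}\Delta(\bar\zeta).$$
It follows that
$$\|e^+\|^2=\rho^2\|e\|^2+2\rho(1-\rho)\langle e,\bar\zeta\rangle+\rho(1-\rho)\Delta(\bar\zeta)=\rho\|e\|^2 .$$
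Since $\|e^0\|^2=\sum_{r\ge0}\beta^r=1/(1-\beta)$, the claim follows. ∎

### C. Proof of Proposition 3

Put $a_i=c\ell_i$. For a word $u=i_1\cdots i_r$, put $a_u=a_{i_1}\cdots a_{i_r}$ and $a_u^\circ=c\ell_{i_1}^*\cdots c\ell_{i_r}^*$.

*Coefficients.* By (8), $\zeta_j=(1-cw_j)^{-1}(c\bar w-cw_j)e$. Hence
$$\mathsf X_k\Omega=e^k=\sum_u\xi_ua_u\Omega,$$
with coefficients that depend only on the $\alpha_i$ and the schedule. Let $\xi(r)^2=\sum_{|u|=r}\xi_u^2$. For $c=1$ the vectors $a_u\Omega$ are orthonormal, so Proposition 2 gives $\sum_r\xi(r)^2=\Pi_k/(1-\beta)$.

Fix $z>1$ with $z^2<\alpha_j$ for all $j\in\mathcal N_+$. Replace every $\ell_i$ by $z\ell_i$ in the formulas for $e^0$ and $\zeta_j$ with $c=1$. Each iteration is still a uniformly bounded operator, so $z^r\xi(r)\le L^{k+1}$ for a constant $L$. Also $\Pi_k\ge(\min_S\rho(S))^k$.

Split the following sum at a sufficiently large constant multiple of $k+1$. Use the Cauchy–Schwarz inequality below the split and the geometric bound above it. We obtain
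$$\sum_r(2r+1)\,\xi(r)=O\big((k+1)^{3/2}\,\Pi_k^{1/2}\big). \tag{13}$$

*Operators.* Define $\mathsf U_\emptyset=1$ and
$$\mathsf U_{iu}=a_i\mathsf U_u+c(1-w_i)\ell_i^*a_u^\circ .$$
Then $\mathsf U_u\Omega=a_u\Omega$ and $\mathsf U_i=c(\alpha_i-\mathsf W_i)/\sqrt{\alpha_i}$. Since $\mathsf U_{ju}-a_{ju}^\circ=a_j(\mathsf U_u-w_j^*a_u^\circ)$ and $\ell_i^*a_j=\delta_{ij}$, we have
$$\mathsf U_i\mathsf U_{ju}=\mathsf U_{iju}+\delta_{ij}\big(c\,\mathsf U_u-\alpha_i^{-1/2}\mathsf U_{iu}\big).$$
By induction, every $\mathsf U_u$ is a polynomial in $c$ and the $\mathsf W_i$.

Unrolling the definition gives
$$\mathsf U_u=\sum_{u=pq}a_pa_q^\circ-\sum_{u=piq}\alpha_i^{-1/2}a_{pi}\,\ell_i^*a_q^\circ ,$$
where $p$ and $q$ are words. By (5), the $a_p$ of a given length are contractions with mutually orthogonal ranges. The adjoints of the $a_q^\circ$ of a given length have orthogonal ranges and norm at most $\theta^{-1/2}$. The same is true of the adjoints of the $\ell_i^*a_q^\circ$.

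For two such families, $\|\sum_{p,q}\Gamma_{pq}A_pB_q^*\|\le\theta^{-1/2}\|\Gamma\|_F$ for every scalar matrix $\Gamma$. Applying this to each of the $2r+1$ splitting positions gives
$$\Big\|\sum_{|u|=r}\xi_u\mathsf U_u\Big\|=O\big((2r+1)\,\xi(r)\big).$$

By (13), the series $\mathsf X'=\sum_u\xi_u\mathsf U_u$ converges and obeys the required bound. Moreover $(\mathsf X_k-\mathsf X')\Omega=0$. The state is a trace, so an element of the algebra that annihilates $\Omega$ annihilates every $\mathsf X\Omega$. Hence $\|\mathsf X_k\|_0=\|\mathsf X'\|_0$. ∎

### D. Proof of Proposition 4

For a basis $V$ of $\mathcal R$, the Schur complement identities read
$$H=HV(V^\top HV)^{-1}V^\top H+U\tilde HU^\top,\qquad \det H=\frac{\det(V^\top HV)}{\det(V^\top V)}\det\tilde H. \tag{14}$$
Reduction is monotone in $H$. Reducing twice is the same as reducing once by the larger subspace.

We first treat one query under $\mathcal L_D(\nu,m,\Psi)$. With $|m|=\sum_im_i$, the density is proportional to
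$$(\det P)^{(\nu+|m|-D-1)/2}\prod_i(\det H_i)^{(m_i-D-1)/2}\exp\Big(-\tfrac12\operatorname{tr}P\big(\Psi+\textstyle\sum_iH_i\big)\Big).$$
Let $\mathcal R=\operatorname{span}(v)$ and $h_i=H_iv$. Below, $\propto$ hides factors that depend only on $v$ and the $h_i$.

*A product.* Here $v\ne0$ is fixed. By (14), $H_i\mapsto(h_i,\tilde H_i)$ is a bijection onto $\{v^\top h_i>0\}\times\{\tilde H_i\succ0\}$ with constant Jacobian. Also $\det H_i\propto\det\tilde H_i$ and
$$\operatorname{tr}PH_i=h_i^\top Ph_i/v^\top h_i+\operatorname{tr}\tilde P\tilde H_i .$$
Given the $h_i$, the density of $(P,\tilde H_1,\dots,\tilde H_n)$ is therefore proportional to
$$\mathsf w(P)\prod_i(\det\tilde H_i)^{(m_i-D-1)/2}e^{-\frac12\operatorname{tr}\tilde P\tilde H_i}.$$
Here $\mathsf w$ is the density of $\mathcal W_D(\nu+|m|,\Psi_1^{-1})$, with $\Psi_1=\Psi+\sum_ih_ih_i^\top/v^\top h_i$. The other factors depend on $P$ only through $\tilde P$, and $\mathsf w$ induces $\mathcal W_{D-1}(\nu+|m|,U^\top\Psi_1^{-1}U)$ on $\tilde P$. The resulting law is $\mathcal L_{D-1}$ with $m_i'=m_i-1$ and $\nu'=\nu+n$.

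*A solve.* Here $v=(H_j+B)^{-1}u$ for fixed $u\ne0$ and $B\succeq0$, so $h_j=u-Bv$. Put $G=(H_j+B)^{-1}$. By (F2), $dH_j=\det(H_j+B)^{D+1}dG$.

Rotate so that $u$ is a multiple of the first unit vector. Then $G=vv^\top/u^\top v+(0\oplus G')$, and $G\mapsto(v,G')$ has constant Jacobian. The map $G'\mapsto U^\top GU$ is a linear bijection that depends only on $v$. The inverse of $U^\top GU$ is the reduction of $H_j+B$, and by (14) it differs from $\tilde H_j$ by a function of $v$. Inverting in dimension $D-1$ contributes a factor $\propto\det(H_j+B)^{-D}$. Altogether,
$$dH_j\ \propto\ \det(H_j+B)\,dv\,d\tilde H_j\ \propto\ \det\tilde H_j\cdot\det(I+BH_j^{-1})\,dv\,d\tilde H_j .$$
For $i\ne j$ we change variables as for a product, with $H_j$ held fixed. The previous computation applies with these two extra factors. It gives $\mathcal L_{D-1}$ with $m_j'=m_j+1$, with $m_i'=m_i-1$ for $i\neq j$, and with $\nu'=\nu+n-2$, reweighted by $\det(I+BH_j^{-1})$.

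*Induction.* Process the queries of a Newton round one at a time. A product at $x$ is a product at $v=U^\top x$ for the reduced matrices.

For $z=(H_j+\mu_jI)^{-1}u$, apply (14) to $H_j+\mu_jI$. It shows that $v=U^\top z$ solves $(\tilde H_j+B)v=\tilde u$, where $\tilde H_j+B$ is the reduction of $H_j+\mu_jI$. Both $B\succeq0$ and $\tilde u$ are determined by the history. Up to a factor determined by the history, $\det(I+B\tilde H_j^{-1})$ equals $\det(I+\mu_jH_j^{-1})$.

In both cases, (14) shows that the new part of the history is equivalent to $v$ and the vectors $\tilde H_iv$. If $v=0$, nothing is revealed. Otherwise the one-query result applies. Earlier weights are carried along, since conditioning commutes with reweighting. ∎

### E. Proof of Proposition 5

In this proof $\alpha_i,\sigma_j,\beta$ are computed with $d$ in place of $d_\lambda$.

*Removing the weight.* We always have $\varphi\ge1$. On $\mathcal A$ we have $\varphi\le(1+d^{-2})^{dQ}\le2$. So, at the cost of a factor 2, we may bound nonnegative quantities supported on $\mathcal A$ under the unweighted law $\mathcal L_D(\nu',m',\Psi')$, where $D=d-p$.

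Under this law, put $\hat W_i=\tilde P^{1/2}\tilde H_i\tilde P^{1/2}/d$ and $\hat W=\sum_i\hat W_i$. The matrices $d\hat W_i\sim\mathcal W_D(m_i',I)$ are independent of each other and of $\tilde P$. By (F1), their normalized spectra lie in a fixed compact subinterval of $(0,\infty)$ outside an event of exponentially small probability, which we discard.

*The form of the error.* Put $\hat e=\tilde P^{-1/2}U^\top x^*$, so that $E=\|\hat e\|^2$. Applying (14) to $b=(\sum_iH_i+\lambda I)x^*$ gives
$$\Big(\sum_i\tilde H_i+\lambda I\Big)U^\top x^*\in\mathcal D:=U^\top\operatorname{span}(b,H_1\mathcal R,\dots,H_n\mathcal R).$$
In a Newton round we add the reduced right-hand sides $\tilde u$ to $\mathcal D$. In either case $\mathcal D$ is determined by the history and has dimension $q=O(Q)$. Let $Y$ be an orthonormal basis of $\tilde P^{1/2}\mathcal D$. It is independent of the $\hat W_i$.

On $\mathcal A$, monotonicity of reduction gives $0\preceq B\preceq d^{-2}\tilde H_j$ and $\lambda I\preceq d^{-2}\tilde H_1$. The shifts therefore change the inverses of $\hat W_j$ and $\hat W$ by $O(d^{-2})$ in norm. In particular,
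$$\hat e=\big(\hat W^{-1}+O(d^{-2})\big)Yt \tag{15}$$
for some $t\in\mathbb R^q$, and $\|t\|=O(\|\hat e\|)$.

*Part (a).* Let $v\ne0$ be the reduced query, and let $\hat v$ be the unit vector along $\tilde P^{-1/2}v$. By (15),
$$1-E^+/E=\frac{\langle\hat v,\hat e\rangle^2}{\|\hat e\|^2}=O\big(\|Y^\top\hat W^{-1}\hat v\|^2+d^{-4}\big).$$
By (F3), the expectation of the right side given $\tilde P$ is $O(\|Y^\top\hat v\|^2+q/d)$. Next,
$$\|Y^\top\hat v\|^2=\max_{u\in\mathcal D\setminus\{0\}}\frac{(u^\top v)^2}{(u^\top\tilde Pu)(v^\top\tilde P^{-1}v)}\le1 .$$
A linear change of coordinates determined by the history lets us assume $\Psi'=I$. By (F1), outside an exponentially unlikely event, $u^\top\tilde Pu\ge\frac d2\|u\|^2$ for all $u\in\mathcal D$. The maximum is then at most $\frac2d\|v\|^2/(v^\top\tilde P^{-1}v)$. By (F2), its mean is $O((\nu'-D+1)/d)=O(\omega+Q/d)$.

*Part (b).* Put $R_*=\frac{1-\beta}\beta\hat W^{-1}$ and $R_j=\sigma_j\hat W_j^{-1}$ for $j\in S$. Up to perturbations of order $d^{-2}$ of these operators, $\hat e$ lies in the range of $R_*Y$, and the whitened reduced answers of agent $j$ lie in the range of $R_jY$.

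In the limit model with $c=1$, Proposition 1 gives $\mathsf R_*\Omega=(1-\bar w)^{-1}\Omega$. Also $\mathsf R_j\Omega=(1-w_j)^{-1}\Omega$, since $w_j^*$ multiplies this vector by $1/\alpha_j$. Summing geometric series with (6), the Gram matrix $\Gamma$ of these vectors has entries
$$\Gamma_{**}=\Gamma_{*j}=\frac1{1-\beta},\qquad \Gamma_{jl}=1+\frac{\delta_{jl}}{\sigma_j}.$$
By Lemma 1, the normalized traces of the products of two $R$'s converge to these entries. This holds along every sequence of permitted $D$ and $m'$, hence uniformly over histories. Since $q^2=o(d)$, (F3) shows that the Gram matrix of the block matrix $(R_*Y,(R_jY)_{j\in S})$ is $\Gamma\otimes I_q+o(1)$ in operator norm, in probability. The perturbations do not affect this.

The block $(\Gamma_{jl})_{j,l\in S}$ is positive definite, and the entries of its inverse sum to $\sigma/(1+\sigma)=1-\gamma$. Its Schur complement in $\Gamma$ is therefore
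$$\frac1{1-\beta}-\frac{1-\gamma}{(1-\beta)^2}=\rho(S)\,\Gamma_{**}>0 .$$
Consequently, simultaneously for all $t$ and $t_j$ in $\mathbb R^q$,
$$\Big\|R_*Yt-\sum_{j\in S}R_jYt_j\Big\|^2\ge(\rho(S)-o(1))\,\|R_*Yt\|^2,$$
and the same holds for the perturbed operators. This gives $E^+\ge(\rho(S)-o(1))E$. ∎

## Appendix C. Proof of Theorems

### A. Proof of Theorem 1

Here $C=I$ and $x^0=0$, so $Je^0$ is a nonzero deterministic multiple of $\Sigma^{-1/2}b$. The law of $X_k$ is invariant under orthogonal conjugation, and $\|X_k\|$ is bounded w.h.p. By (F3), Lemma 1 and Propositions 1 and 2,
$$\frac{\|e^k\|^2}{\|Je^0\|^2}\to\|\mathsf X_k\Omega\|^2=\frac{\lim\Pi_k}{1-\beta}$$
in probability. Dividing by the same statement for $k=0$ proves the theorem. ∎

### B. Proof of Theorem 2

There are finitely many schedules of length at most $\tau$. By Lemma 1 and Proposition 3, w.h.p. all of them satisfy
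$$\|X_kJ\|^2\le L_0\tau^3\,\Pi_k\qquad(1\le k\le\tau),$$
where $L_0\ge1$ does not depend on $\tau$. This event involves neither the $b_i$ nor $x^0$. After each restart the error is again multiplied by one of these matrices. Multiplying the bounds over consecutive blocks proves the theorem. ∎

### C. Proof of Theorem 3

Count the output $\hat x$ as one more product. Then $E$ starts at $\|x^*\|_\Sigma^2$, and its final value is at most $\min_t\|t\hat x-x^*\|_\Sigma^2$.

By Proposition 5(a), the expected sum on $\mathcal A$ of the relative decreases over all products is $O(Q\omega+Q^2/d)=o(1)$. So w.h.p. the products together multiply $E$ by $1-o(1)$. By Proposition 5(b), w.h.p. each of the $T$ Newton rounds multiplies $E$ by at least $\rho(S_k)-\varepsilon'$. For small $\varepsilon'$, the asserted inequality therefore holds w.h.p. under the joint law of $P$, the data and the seed.

We have $\omega\sqrt d\to\infty$ and $\omega^2\kappa\to\infty$. By (F1), w.h.p. the condition number of $P$ is $O(\omega^{-2})\le\kappa$. Hence some value of $P$ has condition number at most $\kappa$ and a conditional failure probability tending to zero. Take $\Sigma=P^{-1}$ for this value. ∎

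## Appendix D. Proof of Corollaries

*Corollary 1.* By (2),
$$\frac1\rho=\frac Md\Big(1+\frac{M-d}{N-M}\Big),$$
which strictly increases with $M=d+K(m-d)$. If $M\le N/2$, then $N-M\ge d$, so the second factor lies between $1$ and $M/d$. ∎

*Corollary 2.* The rows of $[A_i\ \ y_i]$ are centered Gaussian with a covariance $\bar\Sigma$ in dimension $d+1$. Every $\bar\Sigma\succ0$ arises from some $\Sigma$, $x^{\mathrm{true}}$ and $\varsigma$. Let $\bar H_i$ be the Gram matrices of these augmented data, and let $\bar b$ be the last unit vector.

A gradient of $f_i$ at $x$ is read from the product $\bar H_i(x,-1)$. A solve with $H_j$ is obtained, within the same round, from the combination of $\bar H_j^{-1}(u,0)$ and $\bar H_j^{-1}\bar b$ whose last coordinate vanishes. Finally, $(\sum_i\bar H_i)^{-1}\bar b$ is a nonzero multiple of $(x^*,-1)$.

Apply Theorem 3 in dimension $d+1$ to the output $(\hat x,-1)$, with $\varepsilon/2$ in place of $\varepsilon$. It gives, w.h.p.,
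$$\|\hat x-x^*\|_\Sigma^2=\|(\hat x,-1)-(x^*,-1)\|_{\bar\Sigma}^2\ge(1-\varepsilon)\,\Pi_T\,\|(x^*,-1)\|_{\bar\Sigma}^2 .$$
The last squared norm equals $\|x^*-x^{\mathrm{true}}\|_\Sigma^2+\varsigma^2\ge\varsigma^2$. ∎
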